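# The Strength of Weak Out-of-distribution Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** An out-of-distribution (OOD) detector is trained on in-distribution (ID) data alone, so it can never measure how many outliers it misses. Fang et al. (2024) asked for necessary and sufficient conditions under which such a detector can be learned. Under AUC they found such conditions only for separated data, and they left open the near-OOD case, where the ID and OOD distributions overlap. We give a condition that is necessary and sufficient in every domain space: the Bayes-optimal AUC is learnable if and only if some learner keeps a small fraction $\gamma$ of the attainable advantage over chance on every large subpopulation. The proof is a polynomial-time boosting algorithm that uses no OOD data, real or synthetic. A variant competes with an arbitrary ranking function space. At any fixed small error, $\Theta(\gamma^{-3})$ calls to a weak detector are necessary and sufficient, whereas $O(\gamma^{-2})$ suffice without overlap. We also obtain the corresponding characterization under risk.

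## 1 Introduction

A deployed classifier meets inputs from classes that were absent during training, and OOD detection is the task of flagging them. Most methods train on ID data and output a score (Hendrycks and Gimpel, 2017; Liu et al., 2020). The score is then evaluated by its AUC or, after thresholding, by its risk.

Fang et al. (2024) developed a PAC theory for both metrics. They showed that learning requires a restriction on the *domain space*, the set of ID/OOD pairs that may occur, and they studied several such spaces. Under AUC, their exact conditions concern only separated data. They asked for a stronger necessary condition than their linear condition, and for a theory of near-OOD detection.

In supervised learning, a basic answer to such questions is the theorem of Schapire (1990): whatever can be learned slightly better than chance can be learned to any accuracy. Boosting works by locating the mistakes of the current predictor. An OOD learner cannot do this. It sees no outliers, so it cannot estimate an AUC or decide which of two scores is better. Overlap adds a second obstacle. The optimal score is then a likelihood ratio, and one of its two distributions is never sampled. This leads to our question.

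> *If a detector is slightly better than chance on every large subpopulation, can it be made optimal using ID data alone, even when ID and OOD data overlap?*

**Main Results.** The answer is yes. We define weak learnability of OOD detection and show that it is necessary for learning the Bayes-optimal AUC (Theorem 1). Our main result is a booster that never sees an outlier (Theorem 3). It approaches the Bayes-optimal AUC in polynomial time. At a cost exponential in the accuracy parameter, it competes with any ranking function space. Hence weak learnability is *necessary and sufficient* for learning the Bayes-optimal AUC in *every* domain space (Theorem 4). A characterization under risk follows (Theorem 5).

We also determine how the cost of boosting depends on the advantage $\gamma$. The booster makes $O(\gamma^{-3})$ calls, and no booster can make fewer in order (Theorem 2). Without overlap, $O(\gamma^{-2})$ calls suffice (Theorem 6).

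**Implications and Impacts of Theory.** (i) The characterization needs no separation, density bound, realizability or capacity assumption, so it covers near-OOD detection. (ii) The reduction is efficient, so a polynomial-time weak learner gives a polynomial-time learner of the Bayes-optimal AUC. (iii) Lack of ground truth is a recognized obstacle for outlier ensembles (Aggarwal, 2012). Our results show that it does not prevent boosting.

## 2 Learning Setups

### 2.1 Problem Setting and Concepts

Let $\mathcal X\subset\mathbb R^d$ be the feature space. The ID labels are $1,\dots,K$, and $K+1$ is the OOD label. A *domain* consists of an ID joint distribution, with feature marginal $P$, and an OOD feature distribution $Q$. It has *no overlap* if $P$ and $Q$ are mutually singular. A *domain space* $\mathscr D$ is any set of domains.

Training examples are drawn independently from the ID joint distribution. Algorithms may use coins, and their predictions are jointly measurable in the data, the coins and the test point. We write $\mu(f)=\int f\,d\mu$.

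**Ranking Function Spaces.** A ranking is a measurable function $r:\mathcal X\to\mathbb R$, with larger values indicating ID data. A ranking function space $\mathcal R$ is a nonempty subset of the space $\mathcal R_{\rm all}$ of all rankings. The *edge* of $r$ is
$$\operatorname{edge}(r)=2\,{\rm AUC}(r)-1=\mathbb E_{X\sim P,\,X'\sim Q}\operatorname{sign}\big(r(X)-r(X')\big).$$
Its *regret against* $\mathcal R$ is $\sup_{r'\in\mathcal R}{\rm AUC}(r')-{\rm AUC}(r)$.

**Subpopulations.** A *weight* is a measurable function $w:\mathcal X\to[0,1]$. It is *$\tau$-heavy* if $P(w),Q(w)\ge\tau$. A weight with $P(w)Q(w)>0$ defines a subpopulation
$$P_w=wP/P(w),\qquad Q_w=wQ/Q(w),$$
in which the conditional law of the labels is unchanged. We write $\operatorname{edge}_w$ for the edge on $(P_w,Q_w)$, and set
$$d_{\mathcal R}(w)=\sup_{r\in\mathcal R,\ c\in\mathbb R}\big|P_w(r>c)-Q_w(r>c)\big|.$$
This is the best edge on the subpopulation of a member of $\mathcal R$ thresholded in either direction. For $\mathcal R_{\rm all}$ it is the total variation distance.

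### 2.2 Learnability under AUC and Risk

**Definition 1.** $\mathscr D$ is *learnable under AUC against* $\mathcal R$ if, for every $\epsilon>0$, some algorithm with a finite sample size has expected regret at most $\epsilon$ against $\mathcal R$ on every domain in $\mathscr D$.

As is usual in boosting, the output need not belong to $\mathcal R$. For $\mathcal R_{\rm all}$ this is the definition of Fang et al. (2024), except that their algorithms use no coins. Appendix E treats that difference.

For $h:\mathcal X\to\{1,\dots,K+1\}$, let $R^{\rm in}(h)$ and $R^{\rm out}(h)$ be the zero-one risks on ID and OOD data. Let $R^\alpha=(1-\alpha)R^{\rm in}+\alpha R^{\rm out}$.

**Definition 2.** $\mathscr D$ is *learnable under risk* if, for every $\epsilon>0$, some algorithm with a finite sample size outputs $h$ with $\mathbb E R^\alpha(h)\le\inf_{h'}R^\alpha(h')+\epsilon$ for all domains in $\mathscr D$ and all $\alpha\in[0,1]$. The infimum is over all measurable hypotheses.

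### 2.3 Weak Learnability

A weak learner is trained on a weighted sample $(x_i,y_i,w(x_i))_{i\le n}$, where the $(x_i,y_i)$ are ordinary ID examples. We ask that its ranking $r$ satisfy
$$\operatorname{edge}_w(r)\ \ge\ \gamma\,\big(d_{\mathcal R}(w)-\theta\big).\tag{1}$$
The *advantage* $\gamma\in(0,1]$ may be tiny. The *slack* $\theta$ excuses the learner from beating chance where there is almost nothing to detect.

**Definition 3.** $\mathscr D$ is *weakly learnable against* $\mathcal R$ if, for every $\theta>0$, there is a $\gamma>0$ with the following property. For every $\tau>0$, some learner with a finite sample size satisfies (1) in expectation, for every domain in $\mathscr D$ and every $\tau$-heavy weight.

To count calls, we use the corresponding black box.

**Definition 4.** An *oracle* receives a weight $w$ and returns a ranking. It may use coins and remember earlier calls. Like a learner, it is unaffected by changing $w$ on a $P$-null set. It is *$(\gamma,\theta,\tau)$-weak against* $\mathcal R$ if (1) holds whenever $w$ is $\tau$-heavy. A *booster* calls the oracle, draws ID examples and outputs a ranking.

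### 2.4 Goal of Our Theory

We want to know whether Definitions 1 and 3 are equivalent, and how many calls a booster needs. The booster knows $\gamma$ and $\theta$. It is told nothing about $Q$, $\mathscr D$ or $\mathcal R$.

## 3 Learning on Subpopulations

A nearly optimal ranking is nearly optimal on every heavy subpopulation. This gives a necessary condition.

**Theorem 1.** *If $\mathscr D$ is learnable under AUC against $\mathcal R_{\rm all}$, then it is weakly learnable against $\mathcal R_{\rm all}$.*

Subpopulations cannot be dropped from Definition 3. Take an unlearnable space without overlap, add one point to $\mathcal X$, and move half of every $Q$ to that point. Flagging the point gives AUC $3/4$ on every domain, yet the space remains unlearnable.

## 4 Impossibility Theorem for Boosting OOD Detection

Supervised boosting needs $O(\gamma^{-2})$ calls at fixed accuracy (Freund, 1995). Without outliers this rate is impossible, even when $P$ is known.

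**Theorem 2.** *Let $0<\gamma\le1/5$, $\theta,\tau>0$ and $k\ge1$. Let $P$ be uniform on a sufficiently large finite set. For every booster making at most $k$ calls, there are a $Q$ with $dQ/dP\le3$ and a $(\gamma,\theta,\tau)$-weak oracle against $\mathcal R_{\rm all}$ for which the expected regret against $\mathcal R_{\rm all}$ is at least*
$$\tfrac14-8\gamma k^{1/3}.$$

Thus regret $1/8$ requires at least $(64\gamma)^{-3}$ calls.

The slack imposes a second limit. Let $P$ be uniform on two points, and let $Q$ give them masses $(1\pm\theta)/2$ in an unknown order, where $\theta\le1/2$. Then $d_{\mathcal R_{\rm all}}(w)\le\theta$ for every $w$, so the oracle may always return a constant. No booster can guarantee regret below $\theta/4$.

## 5 When OOD Detection Can Be Boosted

### 5.1 Boosting in Arbitrary Domains

Below, $C$ denotes an absolute constant.

**Theorem 3 (Boosting without Outliers).** *Let $0<\gamma\le1$, $0<\theta\le1/20$ and $L=\ln(2/\theta)$. There are boosters with the following guarantees on every domain.*

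*(a) Given a $(\gamma,\theta,\tau)$-weak oracle against $\mathcal R_{\rm all}$, the expected regret against $\mathcal R_{\rm all}$ is at most $C\theta\sqrt L$, after at most $CL^4\theta^{-3}\gamma^{-3}$ calls.*

*(b) Given a $(\gamma,\theta,\tau)$-weak oracle against any $\mathcal R$, the expected regret against $\mathcal R$ is at most $C\theta$, after at most $\exp(CL^2\theta^{-4})\,\gamma^{-3}$ calls.*

*In each case the required $1/\tau$, the number of ID examples and the running time are polynomial in the stated number of calls. Calling the oracle or evaluating one of its rankings counts as one step. With polynomial overhead, the oracle may be replaced by a learner that satisfies (1) only in expectation.*

By Section 4, the exponent of $\gamma$ is optimal, and so is the order of the regret in (b). The algorithm has three parts.

**Splitting.** A weak ranking defines a soft split of a cell into two parts of equal ID mass. Move the parts one step up and one step down a line, and merge the cells that meet. ID data perform an unbiased random walk. OOD data drift upward as long as they can be distinguished from ID data inside their cells. The line is finite, so the drift must be small at most times. The cells are then nearly homogeneous.

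**Amplifying.** Any difference between the ID and OOD positions was created by this drift. A heat-kernel estimate shows that after $\gamma^{-2}$ steps the position is itself a weak detector, with advantage of order $1/\sqrt L$.

**Comparing.** Homogeneous cells may still be in the wrong order, and their OOD masses cannot be estimated. We call the amplified detector on the union of two cells. If both are homogeneous, it can have an edge only by preferring the correct cell. Which cell it prefers can be read from ID data.

### 5.2 Learnability under AUC

Call $\mathscr D$ *closed under reweighting* if it contains all subpopulations of its domains. The total, separate and far-OOD spaces have this property. Call $\mathcal R$ *closed under thresholding* if it contains $\mathbf 1_{r>c}$ and $\mathbf 1_{r\le c}$ for all $r\in\mathcal R$ and $c\in\mathbb R$.

**Theorem 4 (Weak and Strong Learnability).** *Let $\mathscr D$ be any domain space.*

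1. *For every $\mathcal R$, weak learnability against $\mathcal R$ implies learnability under AUC against $\mathcal R$.*
2. *$\mathscr D$ is learnable under AUC against $\mathcal R_{\rm all}$ **if and only if** it is weakly learnable against $\mathcal R_{\rm all}$.*
3. *The same equivalence holds for every $\mathcal R$ closed under thresholding, provided $\mathscr D$ is closed under reweighting.*

### 5.3 Learnability under Risk

**Theorem 5.** *A domain space $\mathscr D$ is learnable under risk **if and only if** the following conditions hold.*

1. *No domain in $\mathscr D$ has overlap.*
2. *There is a $\gamma>0$ such that, for every $\tau>0$, some learner has expected edge at least $\gamma$ on all $\tau$-heavy subpopulations of all domains in $\mathscr D$.*
3. *The Bayes risk of the $K$-class ID problem can be approached in expectation, uniformly over $\mathscr D$.*

### 5.4 Boosting without Overlap

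Without overlap, a simpler booster beats the bound of Theorem 2.

**Theorem 6.** *Let $0<\epsilon\le1/2$, $T=\lceil32\gamma^{-2}\ln(1/\epsilon)\rceil$ and $\tau=\epsilon/(\gamma T)$. Suppose that the domain has no overlap, and that the oracle has expected edge at least $\gamma$ on every $\tau$-heavy weight, conditionally on the past. Then $T$ calls yield a set $B$ of flagged points with $\mathbb E P(B)\le2\epsilon$ and $\mathbb E Q(\mathcal X\setminus B)\le2\epsilon$.*

**Corollary 7.** *Let $\mathscr D$ be closed under reweighting and have no overlap. Either no algorithm has worst-case expected AUC above $1/2$ at any sample size, or both expected detection errors can be made $O(\log^2n/n)$ with $n$ ID examples.*

## 6 Connecting Theory to Practice

**Score-based Detectors.** Any pipeline that trains on weighted ID data and outputs a score can serve as the weak learner. This includes softmax and energy scores of neural networks. We do not claim that a particular score satisfies (1). That is an assumption about the score and the domain, and it can be probed on a benchmark by measuring AUC on subpopulations.

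**Model Capacity.** Theorem 3 involves no VC dimension. The booster only estimates averages of functions that it has already constructed, so its overhead does not depend on the capacity of the network.

## 7 Discussion

**Relation to the Linear Condition.** Fang et al. (2024) proved that learnability forces the optimal AUC to be linear along mixtures of OOD distributions that share an ID distribution. For $\mathcal R_{\rm all}$ this condition holds trivially in the separate space on $\mathbb R^d$. That space is nevertheless unlearnable, by Garov and Chaudhuri (2025) and the thresholding argument of Appendix E. Weak learnability is a stronger necessary condition, and it is sufficient.

**Understanding Far-OOD Detection.** In a far-OOD space, any uniform advantage over chance gives a rate of nearly $1/n$, by Corollary 7. The minimax AUC cannot stall strictly between $1/2$ and $1$.

**Understanding Near-OOD Detection.** Overlap rules out learnability under risk in the sense of Definition 2. Under AUC it does not change the criterion for learnability. It changes the cost of boosting, from at most quadratic to cubic in $1/\gamma$.

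## 8 Related Work

**OOD Detection Theory.** Our framework is that of Fang et al. (2024). Garov and Chaudhuri (2025) study uniform and non-uniform learnability for disjoint supports. Realizable OOD detection is closely related to learning from positive examples (Natarajan, 1987). There, improper learnability is governed by a star number (Hanneke, 2024), and Ben-David et al. (2026) characterize proper learnability. Those characterizations are combinatorial and assume no overlap. Ours is an efficient reduction and applies to all domain spaces.

**Boosting Theory.** Condition (1) is modeled on agnostic boosting (Kalai et al., 2008). Mansour and McAllester (2002) introduced boosting by branching programs. The walk in Appendix D.2 is a soft version of martingale boosting (Long and Servedio, 2005). The closest earlier result is by Long and Servedio (2007), who boost AUC toward $1$ using examples of both classes, also under label noise. Our homogeneous partitions are multicalibrated partitions (Hébert-Johnson et al., 2018), and their use for competing with a class follows Gopalan et al. (2022). All these methods use labeled data from both classes. To our knowledge, Theorem 3 is the first to reach the optimal AUC for overlapping classes when one class is never observed.

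Two further tools are borrowed. The randomized sorting in Appendix D.3 is due to Ailon and Mohri (2008). The comparison of spread and second moment in Appendix C is the argument of Paterson et al. (2009) for the overhang problem.

**Outlier Ensembles.** Boosting-style methods exist for one-class classification (Rätsch et al., 2002) and for autoencoder ensembles (Sarvari et al., 2021), without a guarantee of optimal AUC. Hopfield boosting (Hofmann et al., 2024) reweights auxiliary outliers, which we do not use.

## 9 Conclusions and Future Works

The Bayes-optimal AUC is learnable exactly when it is weakly learnable, and the conversion needs only ID data and polynomial time. Two questions remain for a general space $\mathcal R$. We do not know whether the exponential dependence on $1/\theta$ in Theorem 3(b) is necessary, or when the output can be kept inside $\mathcal R$.

## Appendix A. Notations

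For a signed measure $\nu$ of total mass zero, let $\|\nu\|_{\mathcal R}=\sup_{r\in\mathcal R,\,c}|\nu(r>c)|$. If $\varphi:\mathcal X\to[-1,1]$ is a monotone function of some $r\in\mathcal R$, then
$$|\nu(\varphi)|\le2\|\nu\|_{\mathcal R}.\tag{2}$$
Indeed, $\nu(\varphi)=\int_{-1}^1\nu(\varphi>c)\,dc$. Each level set of $\varphi$, or its complement, is a monotone limit of sets $\{r>c'\}$. For $\mathcal R_{\rm all}$, (2) holds for every measurable $\varphi:\mathcal X\to[-1,1]$.

For a weight with $P(w)>0$, put
$$G_w=\frac{Q(w)}{P(w)},\qquad \nu_w=wQ-G_w\,wP,\qquad I(w)=\|\nu_w\|_{\mathcal R}.$$
Put $I(w)=0$ if $P(w)=0$. We call $I(w)$ the *inhomogeneity* of $w$. Always $I(w)\le Q(w)$, and $I(w)=Q(w)d_{\mathcal R}(w)$ when $P(w)Q(w)>0$.

## Appendix B. Proof of Theorem 1

Let $\mu=P+Q$, $r^*=dP/d\mu$ and $\sigma_r(x,x')=\operatorname{sign}(r(x)-r(x'))$. By antisymmetry of $\sigma_r$,
$$P(w)Q(w)\operatorname{edge}_w(r)=\frac12\iint w(x)w(x')\,\sigma_r(x,x')\,\big(r^*(x)-r^*(x')\big)\,d\mu\,d\mu .$$
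The ranking $r^*$ maximizes the integrand pointwise. Hence $\operatorname{edge}_w(r^*)\ge d_{\mathcal R_{\rm all}}(w)$, and for $\tau$-heavy $w$,
$$\operatorname{edge}_w(r^*)-\operatorname{edge}_w(r)\le\tau^{-2}\big(\operatorname{edge}(r^*)-\operatorname{edge}(r)\big).$$
A learner that ignores the weights and has expected regret at most $\theta\tau^2/2$ therefore satisfies (1) in expectation, with $\gamma=1$. ∎

## Appendix C. Proof of Theorem 2

Let $|\mathcal X|=M$. Terms written $o(1)$ tend to zero as $M\to\infty$, in probability when they are random, and uniformly over boosters.

**The domain.** Set $N=2\lfloor1/(5\gamma)\rfloor$, so that $1/(5\gamma)\le N\le2/(5\gamma)$. Give each point $x$ an independent hidden simple random walk, started at $N/2$ and absorbed at $0$ and $N$. Let $b(x)=1$ if the walk ends at $N$, and $b(x)=0$ otherwise. Let $Q$ be uniform on $\{b=1\}$, or $Q=P$ if this set is empty. Then $P(b)=1/2+o(1)$, and the optimal AUC is $3/4+o(1)$.

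**The oracle.** The oracle reveals the walks gradually. Let $Z(x)$ be the last revealed position of $x$. Given a query $w$, put $m_z=P(w\mathbf 1_{Z=z})$ and $m=P(w)$. If $m_z>3m/4$ for some $0<z<N$, the oracle reveals one more step of every walk now at $z$. In either case it returns $r=-Z$.

Given everything revealed and the booster's randomness, the $b(x)$ are independent with means $Z(x)/N$. By Chebyshev's inequality, we may replace $b$ by $Z/N$ in any $P$-average with bounded coefficients determined by this history, at a cost $o(1)$.

**Validity.** Suppose $m\ge\tau$. A revealed step divides the dominant mass almost evenly, so each position then has mass at most $5m/8+o(1)$. Thus, with probability $1-o(1)$, the updated masses satisfy $m_z\le3m/4$ for all $0<z<N$. Let $A=\sum_{z<z'}m_zm_{z'}$. Then
$$\sum_{0<z<N}m_z^2\le3\sum_zm_z(m-m_z)=6A.$$
Since $Q_w$ is $P_w$ conditioned on $b=1$,
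$$P(w)P(wb)\operatorname{edge}_w(r)=\sum_{z<z'}m_zm_{z'}\frac{z'-z}N+o(1)\ge\frac AN+o(1),$$
$$P(w)P(wb)\,d_{\mathcal R_{\rm all}}(w)=P(wb)P\big(w(1-b)\big)=\sum_{z,z'}m_zm_{z'}\frac zN\Big(1-\frac{z'}N\Big)+o(1)\le A+\frac{6A}4+o(1).$$
For heavy $w$ we have $P(w)P(wb)\ge\tau^2P(b)$. As $1/N\ge5\gamma/2$ and $\theta>0$, all answers to heavy queries satisfy (1) with probability $1-o(1)$.

Modify the oracle to return $-b$ whenever its answer would violate (1) on a heavy query. It is now always valid. The run changes only with probability $o(1)$, so it suffices to analyze the unmodified run.

**Progress.** Define the second moment and the spread
$$V=P\big((Z-N/2)^2\big),\qquad S=\iint|Z(x)-Z(x')|\,dP\,dP\le2\sqrt V.$$
Suppose that call $t$ advances a fraction $f_t$ of the walks. In conditional expectation, $V$ increases by $f_t$. The spread increases by $f_t^2-f_t/M$, because only pairs of distinct advanced points change their expected distance.

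Let $v=\sum_t\mathbb Ef_t\le k$ be the final value of $\mathbb EV$. For $M\ge k$, the Cauchy–Schwarz inequality gives
$$v^2/k-1\le\mathbb ES\le2\sqrt v.$$
Hence $\sqrt v\le(3k)^{1/3}$.

**Conclusion.** For the output $r$, let $\varphi(x')=\int\operatorname{sign}(r(x)-r(x'))\,dP(x)$. Then $P(\varphi)=0$ and $|\varphi|\le1$, so
$$\operatorname{edge}(r)=\frac{P(b\varphi)}{P(b)}=2P\Big(\Big(\frac ZN-\frac12\Big)\varphi\Big)+o(1)\le\frac{2\sqrt V}N+o(1).$$
The expected regret is therefore at least $1/4-5\gamma(3k)^{1/3}-o(1)$. Since $5\cdot3^{1/3}<8$, for large $M$ some realization of the walks with $P(b)\ge1/3$ has the stated property. ∎

## Appendix D. Proof of Theorem 3

The booster estimates each $P$-average from fresh examples, to a tolerance $\xi$. For the analysis, replace every inaccurate estimate by an accurate one. With polynomial sample sizes, this changes the run with probability at most $\theta$, which costs at most $\theta$ in regret.

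We write $O^*(\xi)$ for a term bounded by $\xi$ times a fixed polynomial in the parameters $1/\gamma,1/\theta,T,1/\rho$ of the procedure under discussion. The tolerance is chosen last, so that these terms contribute at most $\theta$ to the regret.

### D.1 Splitters

A *$(\gamma,\theta,\xi)$-splitter* maps every weight $w$ to a function $s:\mathcal X\to[-1,1]$ such that
$$|P(ws)|\le\xi,\qquad Q(ws)\ge\gamma\big(I(w)-\theta Q(w)\big)-\xi.\tag{3}$$

Light weights are easy to handle. Estimate $P(w)$ within $\xi/4$. If the estimate is at most $3\xi/4$, return $s\equiv1$, which satisfies (3). So we may assume $P(w)\ge\xi/2$. If $Q(w)\le\xi/2$, the second inequality holds for every $s$. It therefore needs to be checked only for $(\xi/2)$-heavy weights.

**Lemma 1.** *One call to a $(\gamma,\theta,\xi/2)$-weak oracle implements a $(\gamma,\theta,\xi)$-splitter. So do polynomially many runs of a learner that satisfies (1) in expectation on $(\xi/2)$-heavy weights.*

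*Proof.* For the returned ranking $r$, let $s^*(x')=\int\operatorname{sign}(r(x)-r(x'))\,dP_w(x)$. Then $P_w(s^*)=0$ and $Q_w(s^*)=\operatorname{edge}_w(r)$. Replace $P_w$ by a weighted empirical measure to obtain $s$. Uniform convergence over thresholds gives $\|s-s^*\|_\infty\le\xi/2$ with polynomially many examples, and (3) follows.

For a learner, average $s$ over independent runs. By Hoeffding's inequality, the average edge is within $\xi/2$ of its expectation with high probability. We treat a failure like an inaccurate estimate. ∎

### D.2 The Walk

Given a $(\gamma,\theta,\xi)$-splitter with $\theta\le1/2$ and a number of rounds $T$, set
$$L=\ln(2/\theta),\qquad N=\lceil\sqrt{2TL}\,\rceil\le3\sqrt{TL}.$$
We maintain weights $w_{t,z}$, for $-N\le z\le N$, that sum to $1$. Initially $w_{0,0}=1$.

In round $t=0,\dots,T-1$, call the splitter on each $w_{t,z}$ with $|z|<N$ to obtain $s_{t,z}$. Send $w_{t,z}(1\pm s_{t,z})/2$ to position $z\pm1$. Weight at $\pm N$ stays there. This takes at most $2NT$ calls. Define
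$$a_t=w_{t,N}+w_{t,-N},\qquad \mathcal I_t=\sum_{|z|<N}I(w_{t,z}),\qquad F=\frac1N\sum_zz\,w_{T,z}\in[-1,1].$$

**Lemma 2.** *The walk has the following properties.*

1. *$|P(F)|\le O^*(\xi)$, and $P(a_t)\le\theta+O^*(\xi)$ for all $t\le T$. This uses only the first inequality in (3).*
2. *$T^{-1}\sum_{t<T}\mathcal I_t\le\theta+N/(\gamma T)+O^*(\xi)$.*
3. *If $T=\lceil\gamma^{-2}\rceil$, then $Q(F)\ge\kappa\,(d_{\mathcal R}(1)-10\theta)-O^*(\xi)$, where $\kappa=\sqrt T/(3N)\ge1/(9\sqrt L)$.*

*Proof.* Summing displacements gives
$$NF=\sum_{t<T}\sum_{|z|<N}w_{t,z}s_{t,z}.\tag{4}$$
Let $\Pi$ be the transition matrix of the simple random walk absorbed at $\pm N$, and let $e_z$ be the unit vectors. For $\mu\in\{P,Q\}$, the vector $\mu^{(t)}=(\mu(w_{t,z}))_z$ obeys
$$\mu^{(t+1)}=\mu^{(t)}\Pi+\sum_{|z|<N}\mu(w_{t,z}s_{t,z})\,\frac{e_{z+1}-e_{z-1}}2.\tag{5}$$

**First result.** By (3) and (4), $|P(F)|\le2T\xi$. By (5), $P^{(t)}$ is within $2NT\xi$ of $e_0\Pi^t$ in $\ell_1$. The simple random walk reaches $\pm N$ by time $T$ with probability at most $2e^{-N^2/(2T)}\le\theta$.

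**Second result.** By (3) and (4),
$$\gamma\sum_{t<T}\mathcal I_t\le NQ(F)+\gamma\theta T+O^*(\xi).\tag{6}$$
Now use $Q(F)\le1$.

**Third result.** Each flux $J_{t,z}=Q(w_{t,z}s_{t,z})$ is at least $-\gamma\theta Q(w_{t,z})-\xi$. Hence
$$\sum_{t,z}|J_{t,z}|\le\Gamma+O^*(\xi),\qquad\text{where }\Gamma=NQ(F)+2\gamma\theta T.\tag{7}$$

Let $\|\cdot\|_\circ$ be the $\ell_1$ norm on the positions $|z|<N$. Let $g_\ell$ be the law of the unrestricted walk after $\ell$ steps. For $|z|\le N$ and $|y|<N$, the reflection principle gives
$$\Pi^\ell(z,y)=\sum_{n\in\mathbb Z}\big[g_\ell(y+4Nn-z)-g_\ell(2N-y+4Nn-z)\big].$$
The image points $y+4Nn$ and $2N-y+4Nn$ are all distinct. Therefore
$$\Big\|\frac{e_{z+1}-e_{z-1}}2\,\Pi^\ell\Big\|_\circ\le\frac12\sum_{y\in\mathbb Z}|g_\ell(y-1)-g_\ell(y+1)|=\max_yg_\ell(y)\le\frac1{\sqrt{\ell+1}}.$$
Subtract the two recursions (5), which have the same initial vector, and sum over time. Using (7) and $\sum_{\ell<T}(\ell+1)^{-1/2}\le2\sqrt T$, we get
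$$\sum_{t<T}\|Q^{(t)}-P^{(t)}\|_\circ\le2\sqrt T\,\Gamma+O^*(\xi).\tag{8}$$

Let $f$ be $\mathbf 1_{r>c}$ or $\mathbf 1_{r\le c}$, with $r\in\mathcal R$. If $P(w)>0$, then
$$P(wf)-Q(wf)=\big(P(w)-Q(w)\big)P_w(f)-\nu_w(f)\le|P(w)-Q(w)|+I(w).$$
The final bound also holds if $P(w)=0$. Sum it over the cells at time $t$ and take the supremum over $f$:
$$d_{\mathcal R}(1)\le P(a_t)+\|Q^{(t)}-P^{(t)}\|_\circ+\mathcal I_t.$$
Average over $t<T$, using (6), (8) and $1\le\gamma\sqrt T\le\sqrt2$:
$$d_{\mathcal R}(1)\le\theta+\frac{3\Gamma}{\sqrt T}+O^*(\xi)\le\frac{Q(F)}\kappa+(1+6\sqrt2)\,\theta+O^*(\xi).$$
Since $1+6\sqrt2<10$, the third result follows. ∎

**Lemma 3 (Amplification).** *A $(\kappa,10\theta,\xi)$-splitter can be implemented with $O(\gamma^{-3}\sqrt L)$ calls to a $(\gamma,\theta,\xi_0)$-splitter, where $\xi_0=\xi^2/{\rm poly}(1/\gamma,1/\theta)$.*

*Proof.* Given $w$ with $P(w)\ge\xi/2$, run the walk with $T=\lceil\gamma^{-2}\rceil$, multiplying every query by $w$, and return $F$. If $w$ is $(\xi/2)$-heavy, the answers form a $(\gamma,\theta,2\xi_0/\xi)$-splitter for the domain $(P_w,Q_w)$. The first inequality in (3) holds for $P_w$ whatever the value of $Q(w)$. Apply the first and third results of Lemma 2, and multiply by $P(w)$ and $Q(w)$ respectively. ∎

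From now on we use only the amplified $(\kappa,\eta,\xi)$-splitter, where $\eta=10\theta\le1/2$.

### D.3 Comparing Cells

Let $a,u_1,\dots,u_m$ be weights that sum to $1$, with $P(u_i)\ge\rho$. We call the $u_i$ *active cells* and $a$ the *retired* weight. Write $p_i=P(u_i)$ and $q_i=Q(u_i)$. Write $P_i,G_i,\nu_i,I_i$ for $P_{u_i},G_{u_i},\nu_{u_i},I(u_i)$. For the analysis only, number the cells so that $G_1\ge\dots\ge G_m$.

The booster computes estimates $\hat p_i$ from a common sample, so $\sum_i\hat p_i\le1$. For each pair $i\ne j$, it calls the splitter on
$$w_{ij}=\hat p_ju_i+\hat p_iu_j$$
and obtains $s_{ij}=s_{ji}$. Let $y_{ij}=-y_{ji}$ be an estimate of
$$\frac2\kappa\big(P_i(s_{ij})-P_j(s_{ij})\big).$$
Let $k_{ij}$ be $y_{ij}$ clipped to $[-1,1]$, and let $k_{ii}=0$. A positive $k_{ij}$ is a vote that cell $i$ is more OOD-like than cell $j$. Put $\chi_{ij}=\mathbf 1_{k_{ij}<1}$ and
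$$\Xi=\sum_{i<j}\chi_{ij}\big(p_j\nu_i(s_{ij})+p_i\nu_j(s_{ij})\big).$$
This quantity measures how much of the splitter's edge comes from structure inside the cells.

**Lemma 4.** *From the $k_{ij}$ and $\hat p_i$, the booster can construct a random ranking $\hat r$ such that, for every $r\in\mathcal R$,*
$$\operatorname{edge}(r)-\mathbb E\operatorname{edge}(\hat r)\le2P(a)+4\eta+6\sum_iI_i+\frac4\kappa\,\Xi+O^*(\xi).$$

*Proof.* **Step 1: ordering the cells.** Choose a pivot $l$ with probability proportional to $\hat p_l$. Give every other cell $i$ an independent sign $\sigma_i$ of mean $k_{il}$. Place it below the pivot if $\sigma_i=1$ and above otherwise. Then sort both sides recursively. Let $\pi_{ij}$ be $1$ if $i$ ends below $j$, $-1$ if it ends above $j$, and $0$ if $i=j$. We claim that
$$\mathbb E\sum_j\hat p_j\pi_{ij}=\sum_j\hat p_jk_{ij}\quad\text{for every }i.\tag{9}$$

By induction, we may replace $\pi_{ij}$ by $k_{ij}$ in the sum over those $j$ on the same side of the pivot as $i$. Pairs that contain the pivot have the correct mean. For distinct $i,j,l$, the expected deviation from $k_{ij}$ is
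$$\mathbb E\Big[\frac{\sigma_i-\sigma_j}2-k_{ij}\frac{1-\sigma_i\sigma_j}2\Big]=\frac{k_{il}-k_{jl}-k_{ij}+k_{ij}k_{il}k_{jl}}2.$$
This changes sign when $j$ and $l$ are exchanged, and it enters with weight proportional to $\hat p_j\hat p_l$. The deviations cancel, which proves (9).

**Step 2: ranking the points.** Place the retired weight below all active cells. Round the probability vector $(a(x),u_1(x),\dots,u_m(x))$ to a finite grid of probability vectors, with error $O^*(\xi)$. Assign to each grid vector a cell drawn from that vector, pairwise independently across vectors. A pairwise independent hash function does this in polynomial time. Let $\hat r(x)$ be the rank of the assigned cell.

Two points with the same grid vector are tied. By antisymmetry, independent assignments would also give such a pair expected sign zero. So we may compute the expected edge as if all points were assigned independently. By (9), pairs of active cells contribute, up to $O^*(\xi)$,
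$$\sum_{i,j}q_ip_jk_{ij}=\sum_{i<j}\Delta_{ij}k_{ij},\qquad\text{where }\Delta_{ij}=p_ip_j(G_i-G_j)\ge0.$$
Pairs consisting of an active ID point and a retired OOD point have sign $+1$, which no ranking can exceed. Pairs with a retired ID point lose at most $2P(a)$ against $r$.

**Step 3: the benchmark.** Let $\varphi_j(x')=\int\operatorname{sign}(r(x)-r(x'))\,dP_j(x)$ and $d_{ij}=\|P_i-P_j\|_{\mathcal R}$. The array $P_i(\varphi_j)$ is antisymmetric. Since $P_j(\varphi_j)=0$, (2) gives $|P_i(\varphi_j)|\le\min(1,2d_{ij})$.

We have $u_iQ=\nu_i+q_iP_i$. So pairs of active cells contribute to $\operatorname{edge}(r)$ the amount
$$\sum_i\nu_i\Big(\sum_jp_j\varphi_j\Big)+\sum_{i,j}q_ip_jP_i(\varphi_j)\le2\sum_iI_i+\sum_{i<j}\Delta_{ij}\min(1,2d_{ij}),$$
where we used (2) again. Therefore
$$\operatorname{edge}(r)-\mathbb E\operatorname{edge}(\hat r)\le2P(a)+2\sum_iI_i+\sum_{i<j}\Delta_{ij}\big(\min(1,2d_{ij})-k_{ij}\big)+O^*(\xi).\tag{10}$$

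**Step 4: one pair.** Fix $i<j$, and write $w=w_{ij}$ and $s=s_{ij}$. Up to $O^*(\xi)$, we have $Q(w)=p_jq_i+p_iq_j$, $G_w=(G_i+G_j)/2$ and, in total variation,
$$\nu_w=p_j\nu_i+p_i\nu_j+\tfrac12\Delta_{ij}(P_i-P_j).$$
Hence $I(w)\ge\frac12\Delta_{ij}d_{ij}-p_jI_i-p_iI_j-O^*(\xi)$. By (3),
$$\nu_w(s)\ge\kappa\big(I(w)-\eta Q(w)\big)-O^*(\xi).$$
Substitute the preceding relations and multiply by $4/\kappa$:
$$\Delta_{ij}(2d_{ij}-y_{ij})\le4p_j(I_i+\eta q_i)+4p_i(I_j+\eta q_j)+\frac4\kappa\big(p_j\nu_i(s)+p_i\nu_j(s)\big)+O^*(\xi).\tag{11}$$
If $\chi_{ij}=0$, the term of this pair in (10) is nonpositive. If $\chi_{ij}=1$, then $k_{ij}\ge y_{ij}$, so the term is at most the left side of (11). Summing over pairs proves the lemma. ∎

### D.4 Proof of Part (a)

Run the walk with the amplified splitter and $T=\lceil\ln(2/\eta)/(\kappa\eta)^2\rceil$. Choose $t<T$ uniformly at random. By Lemma 2, $\mathbb E\,\mathcal I_t\le4\eta+O^*(\xi)$.

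Let $\rho=\eta/N$. Retire $a_t$ and every cell $w_{t,z}$ whose estimated ID mass is below $2\rho$. For $\xi\le\rho$, the retired weight has ID mass at most $7\eta+O^*(\xi)$, and every remaining cell has ID mass at least $\rho$. Output the ranking of Lemma 4.

For $\mathcal R_{\rm all}$, (2) gives $|\nu_i(s_{ij})|\le2I_i$, so $\Xi\le2\sum_iI_i$. The expected regret is therefore $O(\eta/\kappa)=O(\theta\sqrt L)$.

Here $T=O(L^2\theta^{-2})$ and $N=O(L^{3/2}\theta^{-1})$. The amplified splitter is called $O(NT+N^2)=O(L^{7/2}\theta^{-3})$ times. Lemmas 1 and 3 give the stated number of oracle calls. All tolerances are inverse polynomial, and every weight can be evaluated by following the recursion that defines it. ∎

### D.5 Proof of Part (b)

For general $\mathcal R$, the answers $s_{ij}$ may use structure that $\mathcal R$ cannot see, so the $I_i$ no longer control $\Xi$. We refine the cells by the answers themselves.

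**The algorithm.** Set $T=\lceil(\kappa\eta)^{-4}\rceil$, $N=\lceil T^{3/4}\rceil$ and $\rho=\eta2^{-T}$. Every cell $u$ carries an integer counter $Z(u)$. Start with the single cell $u=1$ and counter $0$. Each of the $T$ rounds has four steps.

1. Retire every cell whose counter equals $N$ or whose estimated ID mass is below $2\rho$.
2. Run the comparisons of Appendix D.3. Also call the splitter on each active $u_i$ to obtain $s_{ii}$.
3. Each active cell $i$ picks a partner $j$. It picks itself with probability $3/5$, each $j\neq i$ with probability $2\hat p_j/5$, and otherwise no partner.
4. If cell $i$ has partner $j$, let $\hat s\in[-1,1]$ estimate $P_i(s_{ij})$ and put $\tilde s=(s_{ij}-\hat s)/2$. Replace $u_i$ by the two cells $u_i(1\pm\tilde s)/2$, with counters $Z(u_i)\pm\chi_{ij}$.

Output the ranking of Lemma 4 from a uniformly random round. There are never more than $2^T$ cells, so the amplified splitter is called at most $T4^T$ times. Since $T=O(L^2\theta^{-4})$, this gives the stated cost.

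**Decomposition.** In a given round, put
$$H=\sum_i\nu_i(s_{ii}),\qquad \Xi'=\sum_{i\ne j}\chi_{ij}\,p_j\,\nu_i(s_{ij}).$$
By (3), $\sum_iI_i\le\eta+H/\kappa+O^*(\xi)$. The bound of Lemma 4 is therefore at most
$$2P(a)+10\eta+\frac{6H+4\Xi'}\kappa+\frac{4(\Xi-\Xi')}\kappa+O^*(\xi).\tag{12}$$
We bound its expectation over the run and the random round. Sums over $u$ below include the retired cells.

**Retired mass.** Since $P(u_i\tilde s)=O^*(\xi)$, the sum $\sum_uP(u)Z(u)^2$ grows by at most $1+O^*(\xi)$ per round. Cells retired for their small mass have total ID mass at most $3\rho2^T$. Thus
$$P(a)\le T/N^2+3\eta+O^*(\xi)\le4\eta+O^*(\xi).\tag{13}$$

**Drift.** We have $Q(u_i\tilde s)=\nu_i(s_{ij})/2+O^*(\xi)$ and $\chi_{ii}=1$. Averaged over the choice of partners, $\sum_uQ(u)Z(u)$ therefore increases by $(6H+4\Xi')/20+O^*(\xi)$ in a round. This sum starts at $0$ and never exceeds $N$. Hence
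$$\mathbb E[6H+4\Xi']\le20N/T+O^*(\xi)\le40\,T^{-1/4}+O^*(\xi).\tag{14}$$

**Energy.** From the definitions,
$$\Xi-\Xi'=\sum_{i<j}(\chi_{ij}-\chi_{ji})\,p_i\,\nu_j(s_{ij})\le\sum_{i<j}p_i\,|\nu_j(s_{ij})|.\tag{15}$$
Let $\Lambda=T^{1/4}$. If $G_j>\Lambda$, then $\sum_{i<j}p_i\le1/\Lambda$ by the numbering of the cells. Also $|\nu_j(s_{ij})|\le2q_j$. Such $j$ therefore contribute at most $2/\Lambda$ to (15).

For the other $j$ we use an energy argument, as in the regularity lemma. Let $\mu=P+Q$ and
$$\Phi=\sum_u\frac{Q(u)^2}{\mu(u)}\in[1/2,1],$$
where cells with $\mu(u)=0$ contribute zero. Splitting $u_j$ into $u_\pm$ increases $\Phi$ by
$$\sum_\pm\frac1{\mu(u_\pm)}\Big(Q(u_\pm)-\frac{q_j}{\mu(u_j)}\,\mu(u_\pm)\Big)^2.$$
If the partner is $i$, the bracket equals $\pm\nu_j(s_{ij})/(4(1+G_j))$. Since $1/\mu(u_+)+1/\mu(u_-)\ge4/\mu(u_j)$, the increase of $\Phi$ in a round, averaged over partners, is at least
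$$\delta=\frac1{10}\sum_{i\ne j}\frac{\hat p_i\,\nu_j(s_{ij})^2}{(1+G_j)^2\,\mu(u_j)}.$$
The total increase is at most $1/2$, so $\mathbb E\delta\le1/(2T)$.

By the Cauchy–Schwarz inequality and $\sum_j\mu(u_j)\le2$, the indices with $G_j\le\Lambda$ contribute at most $(1+\Lambda)\sqrt{20\delta}+O^*(\xi)$ to (15). Therefore
$$\mathbb E[\Xi-\Xi']\le\frac2\Lambda+(1+\Lambda)\sqrt{\frac{10}T}+O^*(\xi)\le9\,T^{-1/4}+O^*(\xi).\tag{16}$$

Insert (13), (14) and (16) into (12). Since $T^{-1/4}\le\kappa\eta$, the expected regret is $O(\eta)=O(\theta)$. ∎

## Appendix E. Proofs of Theorems 4 and 5

### E.1 Proof of Theorem 4

For the first result, take $\theta$ to be a small multiple of $\epsilon$, and let $\gamma$ be given by Definition 3. Theorem 3(b) specifies $\tau$, and Definition 3 supplies a learner for that $\tau$. The booster then has expected regret at most $\epsilon$, with a sample size that does not depend on the domain.

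The second result follows from the first and Theorem 1.

For the third, suppose that $\mathscr D$ is learnable against $\mathcal R$. Keep each example $(x,y)$ with probability $w(x)$. The retained examples come from a subpopulation, which belongs to $\mathscr D$. Give them to a learner with expected regret at most $\theta/4$. For $\tau$-heavy $w$, a bounded number of draws yields enough examples except with probability $\theta/4$. Closure under thresholding gives $\sup_{r\in\mathcal R}\operatorname{edge}_w(r)\ge d_{\mathcal R}(w)$. Thus (1) holds in expectation with $\gamma=1$. ∎

**Deterministic algorithms.** The second result also holds if Definitions 1 and 3 both forbid coins. The proof of Theorem 1 introduces none. The booster makes boundedly many choices from finite sets of bounded size, so a bounded number of fair bits simulates it up to $\epsilon$ in total variation.

We obtain these bits by von Neumann's trick. Draw extra pairs of ID points, and read one bit from the lexicographic order of each unequal pair. If there are too few bits, output the indicator of a fresh ID point.

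If two ID draws differ with probability at least $\epsilon$, a bounded number of pairs suffices except with probability $\epsilon$. Otherwise $P$ has an atom $x_0$ of mass above $1-\epsilon$. The ranking $\mathbf 1_{\{x_0\}}$ is optimal for $(\delta_{x_0},Q)$, so the fallback has expected regret at most $3\epsilon$.

### E.2 Proof of Theorem 5

Let $R^*$ be the Bayes risk of the ID classification problem.

**Necessity.** Taking $\alpha=0$ and $\alpha=1$ gives $\mathbb ER^{\rm in}(h)\le R^*+\epsilon$ and $\mathbb ER^{\rm out}(h)\le\epsilon$. Let $A=\{h\ne K+1\}$. Rejecting an ID point has conditional excess risk at least $1/K$, so $\mathbb EP(A)\ge1-K\epsilon$. Hence
$$\mathbb E\operatorname{edge}(\mathbf 1_A)=\mathbb E[P(A)-Q(A)]\ge1-(K+1)\epsilon.$$
Since $\epsilon$ is arbitrary, there is no overlap, and $\mathscr D$ is learnable under AUC against $\mathcal R_{\rm all}$. Without overlap, $d_{\mathcal R_{\rm all}}(w)=1$ for all heavy $w$. Theorem 1 with $\theta=1/2$ now gives the second condition. Replacing the label $K+1$ by $1$ does not increase $R^{\rm in}$, which gives the third.

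**Sufficiency.** The second condition implies weak learnability against $\mathcal R_{\rm all}$. By Theorem 4 and the first condition, we can learn $r$ with $\mathbb E[1-{\rm AUC}(r)]\le\epsilon^2$.

Draw $\ell=\lceil1/\epsilon\rceil$ fresh ID points, and reject $x$ if $r(x)$ is below all their scores. By exchangeability, an ID point is rejected with probability at most $1/(\ell+1)\le\epsilon$. By a union bound, an OOD point is accepted with probability at most $2\ell\epsilon^2\le4\epsilon$.

Label the accepted points with an ID classifier of expected risk at most $R^*+\epsilon$. Since $\inf_{h'}R^\alpha(h')\ge(1-\alpha)R^*$, the expected excess $\alpha$-risk is at most $4\epsilon$ for every $\alpha$. ∎

## Appendix F. Proofs of Theorem 6 and Corollary 7

### F.1 Proof of Theorem 6

We use a betting test in the style of Ville. Every point starts with wealth $V_0=\epsilon$. In round $t=0,\dots,T-1$, put $v_t=V_t\mathbf 1_{V_t<1}$, and call the oracle on $w_t=v_t/2+\tau\in[\tau,1]$ to obtain $r_t$. Draw $X_t\sim P_{w_t}$ by rejection sampling, and set
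$$s_t(x)=\operatorname{sign}\big(r_t(X_t)-r_t(x)\big),\qquad V_{t+1}=V_t+\tfrac\gamma4\,v_ts_t.$$
Flag the set $B=\{V_T\ge1\}$.

**ID error.** By symmetry, $\mathbb EP(w_ts_t)=0$, so $\mathbb EP(v_ts_t)\le2\tau$. Since $V_T\ge0$,
$$\mathbb EP(B)\le\mathbb EP(V_T)\le\epsilon+\gamma\tau T/2\le2\epsilon.$$

**OOD error.** Choose $\mathcal X_0$ with $P(\mathcal X_0)=1$ and $Q(\mathcal X_0)=0$. Let $E_t$ be the set of $x\notin\mathcal X_0$ at which the mean of $s_t(x)$, given the past, is below $\gamma$.

We claim that $Q(E_t)<\tau$. Otherwise the weight $w_t\mathbf 1_{\mathcal X_0}+\mathbf 1_{E_t}$ would be $\tau$-heavy. It agrees with $w_t$ outside a $P$-null set, so the oracle's answer to it has the same law as $r_t$. The expected edge on this weight would then be below $\gamma$, a contradiction.

Draw $X'\sim Q$ independently of the run. By Markov's inequality, $X'$ lies in more than $\gamma T/16$ of the sets $E_t$ with probability at most $16\tau/\gamma\le\epsilon$. Otherwise, the conditional means of the $s_t(X')$ sum to at least $7\gamma T/8$.

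If $X'\notin B$, its wealth was multiplied by $1+\gamma s_t(X')/4$ in every round. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$\sum_ts_t(X')<\frac{4\ln(1/\epsilon)}\gamma+\frac{\gamma T}4\le\frac{3\gamma T}8.$$
This requires a downward martingale deviation of at least $\gamma T/2$. By the Azuma–Hoeffding inequality, its probability is at most $e^{-\gamma^2T/8}\le\epsilon$. ∎

### F.2 Proof of Corollary 7

Suppose that an algorithm with $n_0$ examples has expected edge at least $\gamma>0$ on every domain in $\mathscr D$. Run it on samples from the subpopulation $w$, obtained by rejection. Since $\mathscr D$ is closed under reweighting, this is an oracle as required by Theorem 6.

The booster needs $T(n_0+1)$ accepted examples, and every draw is accepted with probability at least $\tau$. By a Chernoff bound,
$$n=\Big\lceil\frac{2T(n_0+1)}\tau\Big\rceil=O\Big(\frac{(n_0+1)\ln^2(1/\epsilon)}{\gamma^3\epsilon}\Big)$$
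draws suffice except with probability $e^{-T/4}\le\epsilon$. Both expected errors are then at most $3\epsilon$, which is $O(\log^2n/n)$ for fixed $n_0$ and $\gamma$. ∎
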